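# Social Sourcing Revisited: A Short Proof of the Threshold Equilibrium in Invitation Contests

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the collective invitation mechanism of Shi and Hao, agents in a social network invite their neighbors to a contest, and a contributor wins if she beats everyone who could have joined without her. Their main result describes the equilibrium by individual ability thresholds and computes these recursively. We give a short, self-contained proof. We assume i.i.d. abilities with a continuous, strictly increasing distribution function, a cost below the prize, and that indifferent agents abstain. Without the last convention the threshold formulas can fail. One downward sweep constructs an equilibrium on any invitation graph. One product identity shows that every equilibrium equals the output of the recursion, so the equilibrium is unique. Inviting all neighbors and using these thresholds is a Bayesian Nash equilibrium under Shi and Hao's definition, in which a deviation leaves the others' thresholds fixed. If thresholds are recomputed after a deviation, any invitation is at least as good as none. However, we exhibit a tree on which no ability-independent invitation profile is stable under recomputation.

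**Index Terms**—Crowdsourcing, Social Network, Bayesian Game, Contest Theory, Threshold Equilibrium

## 1 Introduction

### 1.1 Background

A principal who runs a contest would like its participants to recruit their friends, but every recruit is a potential rival. Shi and Hao [1] resolve this conflict with the *collective invitation mechanism* (CIM), which never compares an agent with those who depend on her to hear of the task.

Their main result is a formula for the ability above which each agent contributes [1, Theorem 3]. They also show that inviting is at least as good as not inviting [1, Theorem 2]. These results are combined into an equilibrium whose thresholds are computed by a recursive algorithm [1, Theorem 4].

### 1.2 Challenges

Each threshold depends on the others, and the formula for it presupposes that we know which of them are larger. The analysis in [1] finds this order by comparing agents in pairs. It has separate arguments for leaves, for an agent and her leader, for unrelated agents, for ties, and for an agent who always contributes. Together with the invitation argument, this takes six lemmas and three propositions [1, Lemmas 2–7, Propositions 3–5]. These derive properties of an equilibrium, and its existence is not proved separately.

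### 1.3 Our Contribution

*We replace the pairwise comparisons by one identity.* Relative to any agent, the crowd splits into herself, the agents she leads, and her competitors. A product over the whole crowd therefore factors in one way for each agent, and this orders all remaining agents at once (Lemma 3). The correctness of the algorithm and the uniqueness of equilibrium follow together. Existence comes from a sweep that uses no property of the network (Lemma 2).

Under the assumptions of Section 2, our Theorems 1, 2 and 3 give Theorems 3, 2 and 4 of [1], respectively. They hold on every finite network, and no result of [1] is used in their proofs.

A separate example, which the proof does not need, marks the limit of the invitation claim. Experiments in [1, Section 6.2] suggest that inviting everyone remains a best response when thresholds are recomputed after a deviation. This fails in general (Proposition 1).

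### 1.4 Related Works

The closest work is [1], and we know of no other proof of its results. The mechanism, the formulas, the algorithm and its sorting key all come from there. So does the bound $w_i(t)\ge t^{|\mathbf P_i|}$ used below, and our invitation argument is a shortened form of theirs.

Threshold equilibria of contests in which agents only decide whether to enter were studied by Ghosh and Kleinberg [2]. Tan and Yilankaya [3] studied asymmetric cutoffs in auctions with entry costs. Rewarding the cut nodes of an invitation graph goes back at least to the diffusion auction of Li et al. [4].

Our sweep adapts a familiar device. Progressive filling for max-min fairness moves all undecided variables together and freezes each when its constraint binds [5]. Serial cost sharing has a similar triangular structure, since a user's payment does not depend on how far other demands exceed hers [6].

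## 2 Invitation Contest Model

This section recalls the model of [1] and states our conventions.

### 2.1 Invitation Graph and Leading Relation

The social network is a finite connected graph containing the principal $p$, who invites all her neighbors. Each agent $i$ invites a subset $e_i$ of her neighbors. Let $\mathbf U$ be the set of agents reached from $p$ by a chain of invitations, and let $n=|\mathbf U|$. These agents and their invitations form the *invitation graph* $\mathcal H$.

**Definition 1 (Lead).** Agent $i$ *leads* agent $j\ne i$ if every chain of invitations from $p$ to $j$ passes through $i$. Let $\mathbf D_i$ be the set of agents that $i$ leads. Her *competitors* are $\mathbf P_i=\mathbf U\setminus(\mathbf D_i\cup\{i\})$. She is a *leaf* if $\mathbf D_i=\emptyset$.

We need two facts.

- **(L1)** If $j\in\mathbf D_i$, then $i\notin\mathbf D_j$ and $\mathbf D_j\cup\{j\}\subseteq\mathbf D_i$. Indeed, a leader is strictly closer to $p$ than anyone she leads, and a chain through $j$ has already passed through $i$.
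- **(L2)** The set $\mathbf P_i$ does not depend on $e_i$. It consists of the other agents who are reached when $i$ invites nobody.

Definition 1 is [1, Definition 4]. The figures of [1] instead use cut nodes of the undirected graph. Our results for a fixed $\mathcal H$ use only (L1), so they cover that version too. It also satisfies (L2) when all other agents invite all their neighbors.

### 2.2 Bayesian Game and Equilibrium Concept

Abilities $q_i$ are private and i.i.d. Their distribution function $F$ is continuous and strictly increasing on $[l,u]$, where $u=\infty$ is allowed. After $\mathcal H$ is published, each agent either abstains and gets $0$, or contributes at cost $c$. A contributor $i$ receives the prize $\mathcal M$ if every competitor abstains or has lower ability. We assume $0<c<\mathcal M$ and write $\kappa=c/\mathcal M$.

An *equilibrium of $\mathcal H$* is a Bayesian Nash equilibrium (BNE) of this contribution game in which indifferent agents abstain. Strategies that agree almost surely are identified.

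**Remark 1.** The tie rule is implicit in the analysis of CIM in [1], and some such rule is necessary. Suppose there are just two agents, both leaves, and the first contributes when $F(q_1)>\kappa$. The second is then indifferent whenever $F(q_2)\le\kappa$. Without the rule she could use any threshold in that range, contrary to the formula for leaves.

For the whole game we follow [1, Definitions 1 and 2]. A strategy maps an ability to a contribution decision and an invitation set. A profile is a BNE if no agent, at any ability, gains by changing either or both while the other strategies stay fixed.

## 3 Collective Invitation Mechanism

### 3.1 Strategy and Utility

We first reduce equilibrium to a single condition. Measure ability by its quantile $t=F(q)$, which is uniform on $[0,1]$. An ability threshold $r_i$ then corresponds to $x_i=F(r_i)$. For $x\in[0,1)^{\mathbf U}$, put

$$
w_i(t)=\prod_{j\in\mathbf P_i}\max\{t,x_j\}.
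$$

**Lemma 1.** *The equilibria of $\mathcal H$ are exactly the threshold profiles $x$ such that, for all $i\in\mathbf U$ and $t\in(0,1]$,*

$$
w_i(t)>\kappa\iff t>x_i. \tag{1}
$$

*In any equilibrium $w_i(x_i)\ge\kappa$, with equality if $x_i>0$.*

*Proof.* Against any strategies, a contributor's winning probability is continuous and nondecreasing in $t$, and equals $1$ at $t=1$. She contributes exactly when it exceeds $\kappa$, so she uses a threshold. Against thresholds, she beats $j$ when the quantile of $j$ is below $t$ or below $x_j$. By independence her winning probability is $w_i(t)$, which gives (1). The last claim follows by continuity. ∎

### 3.2 Existence of Equilibrium

Moving one threshold within $[0,s]$ changes no function $w_j$ on $[s,1]$. We can therefore fix the thresholds from the top down.

**Lemma 2.** *Every invitation graph has an equilibrium.*

*Proof.* Start from $x=0$, and call $i$ *open* while $x_i=0$. Take the largest $s\in(0,1]$ at which some open agent has $w_i(s)\le\kappa$, and set $x_i=s$ for all such agents. Repeat until no such $s$ exists, which takes at most $n$ steps.

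A step at $s$ changes no $w_j$ on $[s,1]$. Hence the successive values of $s$ decrease, and later steps change nothing on $[s,1]$ either. At the end, an agent with $x_i>0$ has $w_i(x_i)\le\kappa$ and $w_i>\kappa$ on $(x_i,1]$. An agent who is still open has $w_i>\kappa$ on $(0,1]$. Since each $w_i$ is nondecreasing, (1) holds. ∎

### 3.3 Contribution in Equilibrium

The threshold formulas can now be read off from (1). Let $\mathbf J_i=\{j\in\mathbf P_i:r_j>r_i\}$ and $\mathbf Q_i=\mathbf P_i\setminus\mathbf J_i$.

**Theorem 1 (Private Threshold).** *In any equilibrium of $\mathcal H$, the following hold.*

*(a) If $\mathbf Q_i=\emptyset$, then $r_i=l$. Otherwise*

$$
r_i=F^{-1}\left(\Big(\frac{c/\mathcal M}{\prod_{j\in\mathbf J_i}F(r_j)}\Big)^{1/|\mathbf Q_i|}\right). \tag{2}
$$

*(b) If $n\ge2$, every leaf has threshold $F^{-1}\big((c/\mathcal M)^{1/(n-1)}\big)$, and every other agent has a lower one.*

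*Proof.* (a) If $\mathbf Q_i=\emptyset$, then $w_i$ is constant on an interval $[x_i,x_i+\varepsilon]$. So $w_i(x_i)>\kappa$, which forces $x_i=0$. Otherwise, the inequality

$$
w_i(x_i)=x_i^{|\mathbf Q_i|}\prod_{j\in\mathbf J_i}x_j\ge\kappa
$$

forces $x_i>0$. It is then an equality, which is (2).

(b) Let $\tau=\kappa^{1/(n-1)}$. Since $w_i(t)\ge t^{|\mathbf P_i|}\ge t^{n-1}$, no threshold exceeds $\tau$. Hence $w_i(\tau)=\tau^{|\mathbf P_i|}$. This equals $\kappa$ for a leaf and exceeds $\kappa$ for anyone else. Now apply (1). ∎

### 3.4 Invitation in Equilibrium

Next we let the thresholds respond to an agent's invitation. Fix the invitations of everyone except a reached agent $i$. For each invitation set $e$ of hers, take an equilibrium of the resulting graph. (Section 4 shows that there is only one.) Her utility at quantile $t$ is

$$
V(e,t)=\max\{0,\ \mathcal M w_i(t)-c\}.
$$

**Theorem 2 (Collective Invitation).**

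*(a) For all $e$ and $t$, we have $V(e,t)\ge V(\emptyset,t)$. In particular, her threshold under $e$ is at most her threshold under $\emptyset$.*

*(b) Suppose more agents are reached under $e'$ than under $e$, and some competitor of $i$ is a leaf under $e'$. Then $V(e',t)>V(e,t)$ on an interval of $t$. If $e=\emptyset$, her threshold strictly decreases.*

*Proof.* By (L2), $m=|\mathbf P_i|$ does not depend on her invitation. If $m=0$, she always wins by contributing, so assume $m\ge1$.

(a) We always have $w_i(t)\ge t^m$. If she invites nobody, she is a leaf, and her threshold $\kappa^{1/m}$ is the highest. Above it $w_i(t)=t^m$, so $V(\emptyset,t)=\max\{0,\mathcal M t^m-c\}$.

(b) Let $\tau<\tau'$ be the leaf quantile thresholds under $e$ and $e'$. For $\tau\le t<\tau'$, her winning probability is $t^m\ge\kappa$ under $e$. Under $e'$ it is at least $\tau't^{m-1}>t^m$. Taking $t=\tau$ gives the last claim. ∎

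Part (a) is the comparison established in the proof of [1, Theorem 2]. The case $m=0$ shows that it cannot always be strict.

## 4 Equilibrium Computation

### 4.1 Recursive Algorithm

The algorithm of [1] sorts agents by $p_i^{lom}=\prod_{k\in\mathbf D_i}x_k$, the probability that nobody led by $i$ contributes.

> **Algorithm 1** ([1, Algorithm 3]). Start with $\mathbf A=\emptyset$. While $\mathbf A\ne\mathbf U$:
>
> 1. Among the agents $i\notin\mathbf A$ with $\mathbf D_i\subseteq\mathbf A$, let $\mathbf T$ be those with the largest $p_i^{lom}$.
> 2. Give each $i\in\mathbf T$ the threshold in Theorem 1(a), using $\mathbf J_i=\mathbf P_i\cap\mathbf A$ and $\mathbf Q_i=\mathbf P_i\setminus\mathbf A$.
> 3. Add $\mathbf T$ to $\mathbf A$.

The first round treats exactly the leaves. It is written as a separate initialization in [1].

### 4.2 Order of Thresholds

It remains to show that step 1 selects the right agents.

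**Lemma 3.** *Let $x$ be an equilibrium, let $s$ be one of its thresholds, and let $\mathbf A=\{j:x_j>s\}$. Given $\mathbf A$ and the thresholds of its members, step 1 selects exactly the agents with $x_i=s$.*

*Proof.* Let $\mathbf B=\mathbf U\setminus\mathbf A$. If $s=0$, each $i\in\mathbf B$ has $w_i(0)\ge\kappa$, so she has no competitor in $\mathbf B$. By (L1), two agents cannot lead each other. Thus $\mathbf B$ is a single agent, and step 1 selects her.

Now let $s>0$. For $i\in\mathbf B$, put $d_i=\prod_{k\in\mathbf D_i}\max\{s,x_k\}$. The sets $\{i\}$, $\mathbf D_i$ and $\mathbf P_i$ partition $\mathbf U$, so

$$
s\cdot d_i\cdot w_i(s)=\prod_{j\in\mathbf U}\max\{s,x_j\}. \tag{3}
$$

The right side does not depend on $i$. By Lemma 1, $w_i(s)=\kappa$ if $x_i=s$, and $w_i(s)>\kappa$ if $x_i<s$. So the agents with threshold $s$ are exactly the maximizers of $d_i$ over $\mathbf B$.

If $\mathbf D_i$ contains some $j\in\mathbf B$, then (L1) gives $d_i\le s\,d_j<d_j$. Hence every maximizer has $\mathbf D_i\subseteq\mathbf A$. For all agents with this property $d_i=p_i^{lom}$, so the maximizers form $\mathbf T$. ∎

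We can now assemble the equilibrium.

**Theorem 3.** *Under the assumptions of Section 2, the following hold.*

*(a) Every invitation graph has exactly one equilibrium, and Algorithm 1 computes it.*

*(b) It is a BNE of the whole game for every agent to invite all her neighbors and to use the threshold that Algorithm 1 computes for the resulting graph.*

*Proof.* (a) An equilibrium exists by Lemma 2. Take any equilibrium $x$, and go through its distinct thresholds $s$ in decreasing order. Suppose the algorithm has correctly treated exactly $\mathbf A=\{j:x_j>s\}$, as is true at the start. By Lemma 3, it next selects the agents with threshold $s$. For these agents $\mathbf J_i=\mathbf P_i\cap\mathbf A$, so step 2 is correct by Theorem 1(a). By induction the output is $x$. The output does not depend on which equilibrium we took, so there is only one.

(b) Suppose $i$ changes her invitation. By (L2) she has the same competitors, and their strategies are fixed. Contributing is therefore still worth $\mathcal M w_i(t)-c$, and by (1) her threshold remains optimal and gives the same utility. ∎

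### 4.3 Limits of the Invitation Claim

Theorem 3(b) holds the other agents' thresholds fixed, as the definition of BNE requires. Theorem 2 recomputes them and compares inviting with not inviting. One might hope for more, namely a fixed invitation profile that withstands every deviation followed by recomputation. This is the property tested for full invitation in [1, Sections 5.3 and 6.2]. No such profile need exist, so [1, Theorem 4] cannot hold in that stronger sense.

**Proposition 1.** *There is a tree with the following property, for all $F$, $c$ and $\mathcal M$ as in Section 2. Under every profile of invitation sets chosen independently of abilities, some reached agent can change her invitation so that $V$ strictly increases on an interval of abilities.*

The example is in Appendix A.

## 5 Conclusions

The equilibrium analysis of CIM rests on two observations. Lower thresholds do not affect higher ones, which gives existence. Identity (3) determines who comes next, which gives the algorithm and uniqueness. Like [1], we evaluate each published graph under the prior on abilities. We do not treat the signaling game in which invitations depend on ability and agents update their beliefs from the graph.

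## Appendix A: Proof of Proposition 1

The tree has three branches at $p$:

- a path $v_1,\dots,v_4$, with $v_1$ adjacent to $p$ and $100$ leaves attached to $v_4$;
- a path $v_5,\dots,v_{36}$, with $v_5$ adjacent to $p$ and $2$ leaves attached to $v_{36}$;
- an agent $i$ adjacent to $p$, whose children are $10^6$ leaves and an agent $b$ with one leaf attached.

If someone is not reached, then a reached agent omits a child. She has a leaf competitor in another branch, so by Theorem 2(b) she gains on an interval by inviting that child. We may thus assume that everyone is reached. We show that $i$, at low abilities, gains by omitting $b$.

**The two equilibria.** Let $\delta=1/37$ if $b$ is invited, and $\delta=0$ otherwise. We look for an equilibrium with $x_i=0$ and $x_j=\kappa^{(1+z_j)/(n-1)}$ for $j\ne i$, and we put $z_i=\infty$. For $j\ne i$, the function $w_j$ is strictly increasing because $i\in\mathbf P_j$. So (1) reduces to $w_j(x_j)=\kappa$. Since $|\mathbf P_j|+|\mathbf D_j|=n-1$, this says

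$$
\sum_{k\in\mathbf P_j}\min\{z_j,z_k\}=|\mathbf D_j|. \tag{4}
$$

Set $z_j=0$ for the leaves, $z_b=\delta$ if $b$ is present, and

$$
z_{v_m}=\frac{38-m-\delta}{m}\quad(5\le m\le36),\qquad
z_{v_m}=\frac{104-m-\delta-Z}{m}\quad(1\le m\le4),
$$

where $Z=\sum_{m=5}^{36}z_{v_m}$.

Let $a=\sum_{m=5}^{36}1/m$. Comparison with integrals gives $2<\ln(37/5)<a<\ln9<2.2$. Hence $Z=(38-\delta)a-32$ lies in $(0,52)$, and

$$
\delta<z_{v_{36}}<\dots<z_{v_5}<7<z_{v_4}<\dots<z_{v_1}.
$$

The competitors of $v_m$ with larger $z$ are thus the $m$ agents $i,v_1,\dots,v_{m-1}$. Equation (4) is trivial for the leaves. For the other agents it reads

$$
37z_b=1,\qquad mz_{v_m}+\delta=38-m\ \ (m\ge5),\qquad mz_{v_m}+\delta+Z=104-m\ \ (m\le4),
$$

and all of these hold.

Agent $i$ has $138$ competitors. For $t$ below all their thresholds, $w_i(t)=\kappa^{L(\delta)/(n-1)}$, where

$$
L(\delta)=138+Z+\tfrac{25}{12}(104-\delta-Z)-4\in(0,407).
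$$

Since $n-1>10^6$, this probability exceeds $\kappa$, which confirms $x_i=0$. We have therefore found the equilibrium of each graph.

**The comparison.** The function $L$ is affine in $\delta$, with slope

$$
\tfrac{25}{12}(a-1)-a=\tfrac{13}{12}(a-1)-1>\tfrac1{12}.
$$

Inviting $b$ multiplies $L$ by more than $1+1/(12\cdot37\cdot407)$, which exceeds $1+5\cdot10^{-6}$. It adds two agents, so it multiplies $n-1$ by less than $1+2\cdot10^{-6}$. The exponent $L/(n-1)$ therefore increases. Since $\kappa<1$, inviting $b$ strictly lowers the utility of $i$ for all sufficiently small $t$. ∎
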